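# A Short Proof of the Almost Sure and Mean Asymptotics of Extended Stochastic Complexity

Claude

*Autonomous unpublished manuscript*

**SUMMARY** Gotoh, Matsushima, and Hirasawa expanded the extended stochastic complexity (ESC) up to $o(1)$, almost surely and in the mean. We derive both expansions from one elementary fact: the Taylor remainder of the empirical loss, divided by the squared distance, converges uniformly on the whole parameter space. The almost sure formula follows by one application of dominated convergence, under the original conditions. The mean formula is false under those conditions alone, as we show by a counterexample. We prove it with the Efron–Stein inequality under a second moment condition, which is automatic for bounded losses and for linear least squares.

**key words:** *extended stochastic complexity, Laplace's method, asymptotic normality, Efron–Stein inequality*

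## 1. Introduction

The stochastic complexity (SC) of J. Rissanen [11] is the codelength which a Bayes mixture assigns to a data sequence. K. Yamanishi [13] replaced its logarithmic loss by a general loss and obtained upper bounds on the resulting quantity, the ESC. M. Gotoh, T. Matsushima, and S. Hirasawa [7] then stated two asymptotic equalities. Their Theorem 3 expands ESC almost surely, and their Theorem 4 expands its expectation. The latter extends a formula of B.S. Clarke and A.R. Barron [4] for SC.

The proof in [7] first establishes the asymptotic normality of a generalized posterior, in the manner of C.-F. Chen [3], through separate estimates inside and outside a small ball. J.W. Miller [10] later gave a concise treatment of such posteriors, assuming a cubic bound on the Taylor remainder. Expectations are harder, because rare samples must also be controlled. The arguments in [4] and [6] use probability bounds for exceptional events or moments of high order.

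In this paper, we keep the classical rescaling of Laplace's method, but we divide neither the domain of integration nor the sample space. One lemma on a Taylor quotient yields Theorem 3 of [7] at full strength, together with Theorems 1 and 2 of [7]. The same lemma and a variance inequality yield the mean formula under one additional moment condition. Some addition is unavoidable, since we show that Theorem 4 of [7] does not hold as stated. No lemma of [7] and no form of the Laplace approximation is assumed.

## 2. Preliminaries

### 2.1 Extended Stochastic Complexity

Let $Z, Z_1, Z_2,\dots$ be i.i.d. observations, where $Z=(X,Y)$. We write $P^*$ and $E^*$ for probability and expectation under the true distribution. Fix a hypothesis class $\{f_\theta:\theta\in\Theta\}$ with $\Theta\subset\mathcal R^k$, a loss $L(z:f_\theta)\ge0$, a prior density $\pi(\theta)$, and a number $\lambda>0$. For $z^n=z_1\cdots z_n$, put

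$$F_n(\theta)=\frac{\lambda}{n}\sum_{t=1}^nL(z_t:f_\theta),\qquad F(\theta)=\lambda E^*[L(Z:f_\theta)].$$

The ESC and the generalized posterior density are

$$ESC(z^n)=-\frac1\lambda\log\int_\Theta e^{-nF_n(\theta)}\pi(\theta)d\theta,\qquad \pi(\theta|z^n)\propto e^{-nF_n(\theta)}\pi(\theta). \tag{1}$$

### 2.2 Tools from Probability

Besides the classical limit theorems, the mean formula uses two general facts.

**(P1)** (Efron–Stein inequality [5], [12]) Let $Z_0,\dots,Z_n$ be i.i.d., and let $R=g(Z_1,\dots,Z_n)$ be square integrable, with $g$ symmetric. If $\bar R=g(Z_0,Z_2,\dots,Z_n)$, then $\mathrm{Var}\,R\le\frac n2E^*[(R-\bar R)^2]$.

**(P2)** ([1], Sect. 3) If nonnegative integrable variables converge in law, and their means converge to the finite mean of the limit, then they are uniformly integrable. A uniformly integrable sequence which tends to $0$ in probability tends to $0$ in $L^1$.

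## 3. Main Results: Asymptotic Formulas of ESC

Primes denote derivatives with respect to $\theta$. The information matrices are

$$I^*(\theta)=\lambda E^*[L''(Z:f_\theta)],\qquad J^*(\theta)=\lambda^2E^*[L'(Z:f_\theta)L'(Z:f_\theta)^T].$$

As in [7], both are assumed to exist at every $\theta$. Let $\hat\theta$ be any minimizer of $F_n$, and let $\tilde\theta$ be any maximizer of $\pi(\theta|z^n)$.

**Condition 1:** The prior is of class $C^2$ and satisfies $0<c_1<\pi(\theta)<c_2$ on $\Theta$.

**Condition 2:**

(1) $\Theta$ is compact, and $F$ has a unique minimizer $\theta^*$, which is an interior point.

(2) $I^*$ is continuous, and $I^*(\theta^*)$ is positive definite.

(3) $F$, and almost surely every $F_n$, is of class $C^2$ on $\Theta$.

(4) Almost surely, $F_n\to F$, $F_n'\to F'$, and $F_n''\to I^*$ uniformly on $\Theta$. □

These are the conditions of [7], except that we omit the differentiability of $I^*$ and the assumed central limit theorem. We call a data sequence *regular* if items (3) and (4) hold for it. Almost every sequence is regular. We abbreviate

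$$I=I^*(\theta^*),\quad J=J^*(\theta^*),\quad \|u\|^2=u^TIu,\quad \|v\|_*^2=v^TI^{-1}v,$$

so that $|v^Tu|\le\|v\|_*\|u\|$. Note that $F'(\theta^*)=0$ by item (1), and $F''(\theta^*)=I$ by item (4).

The next condition is not in [7]. It is used only for the mean formula.

**Condition 3:** $E^*[G(Z)^2]<\infty$, where

$$G(z)=\sup_{\theta\ne\theta^*}\frac{|L(z:f_\theta)-L(z:f_{\theta^*})|}{\|\theta-\theta^*\|}.$$

**Example 1:** Condition 3 follows from the preceding assumptions for every bounded loss. It also follows for the loss $(y-\theta^Tx)^2$, and hence in both examples of [7]. See Appendix A. □

Given centers $a_n\in\Theta$, we introduce the quotients

$$q_n(\theta)=\frac{F_n(\theta)-F_n(a_n)-F_n'(a_n)^T(\theta-a_n)}{\|\theta-a_n\|^2},\qquad q(\theta)=\frac{F(\theta)-F(\theta^*)}{\|\theta-\theta^*\|^2}, \tag{2}$$

with $q_n(a_n)=q(\theta^*)=1/2$. The function $q$ is continuous by Taylor's theorem, and positive because $\theta^*$ is the only minimizer. Thus $c=\frac12\min_\Theta q$ is a positive nonrandom constant.

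**Lemma 1:** Assume Condition 2. If the data sequence is regular and $a_n\to\theta^*$, then $q_n\to q$ uniformly on $\Theta$.

(Proof) Since $\Theta$ is compact and $q$ is continuous, it suffices to show that $q_n(\theta_n)\to q(\theta)$ whenever $\theta_n\to\theta$ along a subsequence.

If $\theta\ne\theta^*$, the numerator and the denominator of $q_n(\theta_n)$ converge to those of $q(\theta)$, because $F_n\to F$ uniformly and $F_n'(a_n)\to F'(\theta^*)=0$.

If $\theta=\theta^*$, the segment from $a_n$ to $\theta_n$ eventually lies in the interior of $\Theta$. The numerator then equals $\frac12(\theta_n-a_n)^TF_n''(\theta_n^+)(\theta_n-a_n)$ for some $\theta_n^+$ on this segment. Since $F_n''(\theta_n^+)\to I$, the quotient tends to $1/2$. □

Write $\theta_u=a_n+u/\sqrt n$ and $v_n=\sqrt nF_n'(a_n)$. For $u,v\in\mathcal R^k$, define

$$w_n(u,v)=\pi(\theta_u)e^{-v^Tu-q_n(\theta_u)\|u\|^2},\qquad w(u,v)=\pi(\theta^*)e^{-v^Tu-\|u\|^2/2},$$

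where $w_n=0$ if $\theta_u\notin\Theta$. Substituting $\theta=\theta_u$ in Eq. (1) gives the exact identity

$$\lambda ESC(z^n)=nF_n(a_n)+\frac k2\log n-D_n,\qquad D_n=\log\int w_n(u,v_n)du. \tag{3}$$

The corresponding Gaussian integral is

$$\log\int w(u,v)du=D+\frac12\|v\|_*^2,\qquad D=\log\frac{(2\pi)^{k/2}\pi(\theta^*)}{\sqrt{\det I}}. \tag{4}$$

**Lemma 2:** Under Condition 1 and the assumptions of Lemma 1, $\int|w_n(u,v)-w(u,v)|du\to0$ uniformly for $v$ in bounded sets.

(Proof) For $\|v\|_*\le r$, the integrand is at most $e^{r\|u\|}|w_n(u,0)-w(u,0)|$. This tends to $0$ for each $u$, since $\theta_u\to\theta^*$ and $q_n(\theta_u)\to1/2$. For large $n$, Lemma 1 gives $q_n\ge c$ on all of $\Theta$, so it is also at most $2c_2e^{r\|u\|-c\|u\|^2}$. Dominated convergence applies. □

We now obtain the almost sure formula.

**Theorem 1:** Assume Conditions 1 and 2, and let $a_n=\hat\theta$ or $a_n=\tilde\theta$. Then

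$$ESC(z^n)=\sum_{t=1}^nL(z_t:f_{a_n})+\frac k{2\lambda}\log\frac n{2\pi}+\frac1\lambda\log\frac{\sqrt{\det I^*(a_n)}}{\pi(a_n)}+o(1),\quad a.s. \tag{5}$$

Moreover, the density of $\sqrt n(\theta-a_n)$ under $\pi(\theta|z^n)$ converges almost surely to that of $N(\mathbf 0,I^{-1})$, both in $L^1$ and at the origin.

(Proof) Fix a regular sequence. The point $a_n$ minimizes $F_n(\theta)-\frac\kappa n\log\pi(\theta)$, with $\kappa=0$ or $1$. These functions converge uniformly to $F$, so every limit point of $a_n$ minimizes $F$. Hence $a_n\to\theta^*$. In particular, $a_n$ is eventually an interior minimizer, and

$$v_n=\frac{\kappa\,\pi'(a_n)}{\sqrt n\,\pi(a_n)}\to0.$$

Lemma 2 and Eq. (4) give $D_n\to D$. By continuity, replacing $\pi(\theta^*)$ and $I$ in $D$ by $\pi(a_n)$ and $I^*(a_n)$ costs $o(1)$. Thus Eq. (3) becomes Eq. (5).

The density in question is $e^{-D_n}w_n(u,v_n)$. By Lemma 2 and $v_n\to0$, it converges in $L^1$ to the normal density $e^{-D}w(u,0)$. Its value at the origin is $e^{-D_n}\pi(a_n)\to e^{-D}w(0,0)$. □

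Equation (5) is Theorem 3 of [7] in both of its forms. Since $I^*(a_n)\to I$, the second assertion contains Theorems 1 and 2 of [7], including their footnotes.

For the expectation, we take $a_n=\theta^*$ from now on. The following variable measures how far a sample is from satisfying $|q_n-q|\le c$:

$$R_n=\sup_{\theta\ne\theta^*}\sqrt n\,\|\theta-\theta^*\|\,\big(|q_n(\theta)-q(\theta)|-c\big)_+. \tag{6}$$

Here $x_+=\max(x,0)$. By continuity, the supremum may be taken over a countable set, so $R_n$ is measurable.

**Lemma 3:** Under Conditions 2 and 3, $E^*[R_n^2]\to0$.

(Proof) We have $\sqrt n\|\theta-\theta^*\|q_n(\theta)=n^{-1/2}\sum_{t=1}^n\rho(Z_t,\theta)$, where

$$\rho(z,\theta)=\lambda\,\frac{L(z:f_\theta)-L(z:f_{\theta^*})-L'(z:f_{\theta^*})^T(\theta-\theta^*)}{\|\theta-\theta^*\|}.$$

A directional derivative at $\theta^*$ is a limit of difference quotients, so $|\rho(z,\theta)|\le2\lambda G(z)$. Hence $R_n$ is a square integrable symmetric function of the sample. If $\bar R_n$ is obtained by replacing $Z_1$ with an independent copy $Z_0$, then

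$$n(R_n-\bar R_n)^2\le4\lambda^2\{G(Z_0)+G(Z_1)\}^2.$$

The right side is integrable and does not depend on $n$. By Lemma 1, almost surely $R_n=\bar R_n=0$ for all large $n$. Therefore (P1) and dominated convergence give $\mathrm{Var}\,R_n\to0$. Finally,

$$P^*(R_n=0)\,(E^*[R_n])^2\le\mathrm{Var}\,R_n$$

and $P^*(R_n=0)\to1$, so $E^*[R_n]\to0$ as well. □

**Theorem 2:** Under Conditions 1, 2, and 3,

$$E^*[ESC(Z^n)]=nE^*[L(Z:f_{\theta^*})]+\frac k{2\lambda}\log\frac n{2\pi}-\frac{\mathrm{Tr}\,JI^{-1}}{2\lambda}+\frac1\lambda\log\frac{\sqrt{\det I}}{\pi(\theta^*)}+o(1). \tag{7}$$

(Proof) Here $v_n=n^{-1/2}\sum_t\lambda L'(Z_t:f_{\theta^*})$. The summands have second moment matrix $J$. They have mean zero, by the strong law and $F_n'(\theta^*)\to0$. Thus $v_n$ converges in law to $N(\mathbf 0,J)$, and $E^*\|v_n\|_*^2=\mathrm{Tr}\,JI^{-1}$ for every $n$. By (P2), $\|v_n\|_*^2$ is uniformly integrable. Since $v_n$ is bounded in probability, Lemma 2 and Eq. (4) give

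$$D_n-D-\tfrac12\|v_n\|_*^2\to0\quad\text{in probability.} \tag{8}$$

Put $S_n=R_n+\|v_n\|_*$ and $C=c+\max_\Theta q$. For $\theta_u\in\Theta$, Eq. (6) gives $|q_n(\theta_u)-q(\theta_u)|\,\|u\|^2\le c\|u\|^2+R_n\|u\|$, and hence

$$c_1e^{-C\|u\|^2-S_n\|u\|}\le w_n(u,v_n)\le c_2e^{-c\|u\|^2+S_n\|u\|}\le c_2e^{S_n^2/(2c)}e^{-c\|u\|^2/2}.$$

Integrate the upper bound over $\mathcal R^k$. Integrate the lower bound over $\|u\|\le1$, where $\theta_u\in\Theta$ for all $n$ beyond a nonrandom index. For these $n$, we obtain $|D_n|\le K(1+S_n^2)$ with a nonrandom constant $K$.

By Lemma 3, $S_n^2$ is uniformly integrable, so (8) holds in $L^1$ by (P2). Thus $E^*[D_n]\to D+\frac12\mathrm{Tr}\,JI^{-1}$, and the expectation of Eq. (3) gives Eq. (7). □

Equation (7) is Eq. (43) of [7], where the factor $n$ in the first term is missing, evidently by a misprint. Restoring this factor is not enough to make the formula true without Condition 3.

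**Theorem 3:** There is a model which satisfies all the conditions of [7], has $E^*[G(Z)^p]<\infty$ for every $0<p<2$, and yet satisfies

$$\liminf_{n\to\infty}\frac{E^*[ESC(Z^n)]-nE^*[L(Z:f_{\theta^*})]}{\log n}=-\infty. \tag{9}$$

(Proof) See Appendix B. □

## 4. Discussion

The almost sure proof in [7] takes consistency from [9], bounds ratios of Hessians on a ball, and encloses the ball between two ellipsoids. It then derives a preliminary bound on the posterior density, uses that bound to estimate the tail, and lets the radius tend to zero. Lemma 1 replaces these estimates, because one uniform limit supplies both the limit of the integrand and a global Gaussian majorant. It also treats the three centers $\hat\theta$, $\tilde\theta$, and $\theta^*$ at once.

The most concise earlier treatment known to us is Theorem 4 of Miller [10], which rests on the generalized dominated convergence theorem and allows a noncompact parameter space. It takes consistency, a cubic remainder bound, and a separation property as hypotheses. Theorems 5–7 of [10] derive them using bounded third derivatives, which Condition 2 does not provide. Our proof has no such verification stage. Rescaling followed by dominated convergence is classical, and so is dividing a fixed function by the squared distance to its minimum. Our simplification of the almost sure part is only to use this quotient uniformly in $n$, with a moving center.

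The saving is larger for the mean. Clarke and Barron [4] treat the logarithmic loss in a correctly specified model. They expand about the true parameter and complete the square, as we do in Theorem 2, but they need rates for the probabilities of several exceptional events. S. Eguchi and H. Masuda [6] allow misspecification and dependent data. They assume third derivatives, moments of all orders, and inverse moments of the smallest eigenvalue of the Hessian. Lemma 3 needs no rate and no moment of an estimator: a variable which eventually vanishes, and to which each observation contributes $O(n^{-1/2})$, tends to zero in $L^2$. The closest earlier idea known to us is that of S. Boucheron and P. Massart [2], who applied inequalities of the Efron–Stein type to the excess empirical risk of bounded losses.

The proof of Theorem 4 in [7] invokes bounded convergence, but the remainder in Eq. (5) need not be bounded over samples. It also uses Lemma 5 of [7], which asserts that $nE^*[F_n(\theta^*)-F_n(\hat\theta)]$ has a finite limit. This quantity is at least $E^*[D_n]-\frac k2\log n$, which is unbounded in the model of Theorem 3. That model shows that the exponent 2 in Condition 3 cannot be lowered. We do not claim that Condition 3 is necessary for each individual model. Without it, the expansion (8) in probability still holds.

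## 5. Conclusion

The uniform convergence of a Taylor quotient gives the almost sure formula of ESC and the asymptotic normality of the generalized posterior under the original conditions. Those conditions do not imply the mean formula. With one second moment added, it follows from the same quotient and the Efron–Stein inequality.

## Appendix A: Verification of Example 1

Condition 3 does not depend on the choice of norm, so here we use the Euclidean norm $|\cdot|$ and its operator norm.

Suppose first that $0\le L\le b$. Take a closed ball of radius $\delta$ about $\theta^*$ in the interior of $\Theta$, and let $M(z)$ be the maximum of $|L''(z:f_\theta)|$ on it. By Condition 2,

$$\frac\lambda nL''(Z_n:f_\theta)=F_n''(\theta)-\frac{n-1}nF_{n-1}''(\theta)\to0,\quad a.s.$$

uniformly on the ball. Thus, almost surely, only finitely many of the independent events $\{M(Z_n)>n\}$ occur. The second Borel–Cantelli lemma gives $\sum_nP^*(M(Z)>n)<\infty$, that is, $E^*[M(Z)]<\infty$.

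Put $g(z)=|L'(z:f_{\theta^*})|$, which is square integrable because $J$ exists. At distance $r\le\delta$ from $\theta^*$, the quotient defining $G$ is at most $\min\{b/r,\ g+Mr\}\le g+\sqrt{bM}$. At larger distances it is at most $b/\delta$. Hence $G\le g+\sqrt{bM}+b/\delta$, which is square integrable.

For the loss $(y-\theta^Tx)^2$, the gradient is affine in $\theta$. Choose affinely independent points $\theta_0,\dots,\theta_k\in\Theta$. Their barycentric coordinates are bounded on the convex hull of $\Theta$, so the mean value theorem gives $G(z)\le K\sum_i|L'(z:f_{\theta_i})|$ for a constant $K$. Each term is square integrable because $J^*(\theta_i)$ exists. □

## Appendix B: Proof of Theorem 3

Take $k=\lambda=1$, $\Theta=[-1,1]$, $\pi(\theta)=1/2$, and $f_\theta\equiv\theta$. Let $\varphi:\mathcal R\to[0,1]$ be smooth, with compact support in $(1,2)$, and equal to $1$ on $[4/3,5/3]$. For $j\ge1$, put

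$$b_j=2^{j^2},\qquad p_j=\gamma\,2^jb_j^{-2},$$

where $\gamma$ makes $\sum_jp_j=1$. An observation consists of an index $j$, drawn with probability $p_j$, and an independent fair sign $s=\pm1$. We may encode it as $Y=sj$ with $X$ constant. The loss is

$$L(z:f_\theta)=(\theta-s)^2+b_j\{1+s\varphi(2^j\theta)\}\ge0. \tag{A·1}$$

We first check the conditions of [7]. Averaging over $s$ gives $F(\theta)=\theta^2+1+\sum_jp_jb_j$, so $\theta^*=0$ and $I^*\equiv2$. The loss and its first two derivatives are $O(4^jb_j)$ uniformly in $\theta$, and $\sum_jp_j4^jb_j<\infty$. Averages of i.i.d. continuous functions on a compact set, with an integrable envelope, converge uniformly to their mean almost surely ([8], Theorem 2). This gives all three uniform limits.

For each $\theta$, at most one index has $2^j\theta\in(1,2)$, so $J^*(\theta)$ is finite. Since $L'(z:f_0)=-2s$, we have $J=4$, and the central limit theorem assumed in [7] holds. Finally, $G=O(2^jb_j)$, and $\sum_jp_j(2^jb_j)^p<\infty$ for $p<2$.

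We next bound $E^*[D_n]$ from below. By Eq. (3) with $a_n=0$,

$$D_n=\log\left(\frac{\sqrt n}2\int_{-1}^1e^{-n\{F_n(\theta)-F_n(0)\}}d\theta\right). \tag{A·2}$$

For $\theta=u/\sqrt n$ with $-1\le u\le0$, the terms containing $\varphi$ vanish and the exponent is $-u^2-v_nu$. Hence $D_n\ge-2-|v_n|$ for every sample. Since $E^*[v_n^2]=4$, the negative part of $D_n$ has mean at most $4$.

Now take $n=b_m/8$ with $m\ge3$. Let $A$ be the event that exactly one of the $n$ observations has index $m$, and that its sign is $-1$. On $A$, for $2^m\theta\in[4/3,5/3]$, we have

$$n\{F_n(\theta)-F_n(0)\}\le3n-b_m=-5n.$$

This interval of $\theta$ has length $2^{-m}/3$, and $\sqrt n\ge2^m$. Thus $D_n\ge5n-\log6\ge n$ on $A$. Since $np_m\to0$ as $m\to\infty$,

$$E^*[D_n]\ge nP^*(A)-4=\frac{n^2p_m}2(1-p_m)^{n-1}-4=\frac{\gamma\,2^m}{128}(1+o(1)). \tag{A·3}$$

By Eq. (3), the numerator in Eq. (9) equals $\frac12\log n-E^*[D_n]$. Since $\log n\le m^2$, Eq. (A·3) proves Eq. (9). □
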